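# Efficient Gauss-LP Quadratures of Every Degree for Nearly Rotation-Invariant Measures in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Ryu and Boyd obtain quadratures from a linear program that minimizes the integral of a sensitivity function over the nonnegative measures matching $n$ moments. They prove that some solution has at most $n$ nodes. We consider the moments of total degree at most $t$ of a compactly supported rotation-invariant measure on $\mathbf R^d$, $d\ge3$. For a suitable polynomial sensitivity function, we show that the solution is unique and has at most $Cn(\log d)(\log\log d)/d$ nodes, with $C$ independent of both $t$ and $d$. The bound persists when the measure is multiplied by a density that is bounded above and below and whose spherical Laplacian obeys a one-sided bound; $C$ then depends on these bounds. In this larger class, $n/(d+1)$ nodes can be necessary. The result is an existence theorem, and it improves on $n$ only for large $d$.

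**Keywords** Gauss quadrature · Tchakaloff's theorem · Semi-infinite programming

**Mathematics Subject Classification** 65D32 · 90C34 · 44A60

## 1 Gauss-LP Quadrature

We begin with the setting of Ryu and Boyd [14]. Let $\Omega\subset\mathbf R^d$ be compact, and let $q$ be a finite nonnegative measure with $\mathbf{supp}\,q=\Omega$. We write $\mu(f)=\int_\Omega f\,d\mu$. The test functions form the space $P_t$ of polynomials of total degree at most $t$, restricted to $\Omega$, and $n=\dim P_t$. A *positive quadrature* of degree $t$ consists of nodes $x_1,\dots,x_N\in\Omega$ and weights $w_i>0$ with

$$q(f)=\sum_{i=1}^N w_if(x_i),\qquad f\in P_t.$$

Given a continuous *sensitivity function* $r$, consider the linear program (LP)

$$\begin{array}{ll}\text{minimize}&\mu(r)\\ \text{subject to}&\mu(f)=q(f),\quad f\in P_t,\\ &\mu\ge0,\end{array}\tag{1}$$

whose variable is a measure $\mu$ on $\Omega$. A finitely supported solution is a *Gauss-LP quadrature*, and it is *efficient* if $N<n$.

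On an interval, with $t$ odd and $r=x^{t+1}$, the only solution is the Gauss quadrature, which has $n/2$ nodes [14, Theorem 1]. In general some solution has at most $n$ nodes [14, Theorem 2], which is Tchakaloff's bound [16]. Ryu and Boyd leave open whether efficiency can be guaranteed in several variables, and how $r$ should be chosen to make $N$ small. A node and its weight carry $d+1$ parameters, so the natural analog of Gauss's count is $n/(d+1)$.

No such count holds for all measures. For fixed even $t\ge4$, di Dio and Kummer [7] give measures that need $(1-o(1))n$ nodes as $d\to\infty$. In the plane, Riener and Schweighofer [13] obtain about $3n/4$ nodes in odd degree, allowing nodes outside the support. Recent constructive forms of Tchakaloff's theorem for general test functions guarantee $n$ nodes [4].

For rotation-invariant measures, more is known when one parameter is fixed. For fixed odd $t\ge3$, Kuperberg [9] obtains $O_t(d^{t-2})$ nodes, and for every fixed $t$, Dillon [8] obtains $O_t(d^{t-1})$ nodes on the sphere. For fixed $d$, Bondarenko, Radchenko and Viazovska [6] obtain $O_d(t^{d-1})$ equally weighted nodes on the sphere. The constants in these results depend on the fixed parameter. We know of no published bound that is $o(n)$ as $d\to\infty$ uniformly in $t$, even for the uniform measure on the sphere or ball.

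## 2 Efficient Quadrature in Every Degree

From now on $d\ge3$, $t\ge1$, and $\Omega\ne\{0\}$ is compact and rotation invariant. For instance, $\Omega$ may be a ball, a sphere or a shell. Let $\sigma$ be any finite rotation-invariant nonnegative measure with support $\Omega$. Put

$$\Delta_S=\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2,\qquad \lambda_k=k(k+d-2).$$

The spherical Laplacian $\Delta_S$ acts as $-\lambda_k$ on spherical harmonics of degree $k$. Let $\mathcal H$ be the space of continuous functions on $\Omega$ that agree, on each sphere centered at $0$, with a polynomial of degree at most $2t$.

For $K,D\ge1$, we call $q=\rho\sigma$ *$(K,D)$-regular* if $1/K\le\rho\le K$ and

$$q(\Delta_Sh)\le\frac{D\lambda_t}{d}\,\sigma(h)\qquad\text{for all nonnegative }h\in\mathcal H.\tag{2}$$

For a $C^2$ density, integration by parts shows that $\Delta_S\rho\le D\lambda_t/d$ is sufficient for (2). No smoothness in the radial direction is required.

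**Theorem 1** *If $q$ is $(K,D)$-regular, there is a polynomial $r$ of degree at most $2t+2$ for which the LP (1) has a unique solution $\mu^\star$, and*

$$|\mathbf{supp}\,\mu^\star|\le C_K\,\frac nd\,\sqrt D\,(\log d)\log(D\log d).$$

*The constant $C_K$ depends only on $K$.*

For bounded $K$ and $D$, this lowers the bound of [14, Theorem 2] by a factor of order $d/(\log d\,\log\log d)$. No relation between $t$ and $d$ is assumed. The weights are positive, the nodes lie in $\Omega$, and the quadrature is exact.

The factor $d$ cannot be improved.

**Theorem 2** *For every $\Omega$, $\sigma$ and $t$ as above, there is a neighborhood of $0$ in $P_t$ on which all measures $(1+p)\sigma$ are $(2,1)$-regular. For almost every $p$ in this neighborhood, every positive quadrature of degree $t$ for $(1+p)\sigma$ has at least $n/(d+1)$ nodes.*

Thus, over $(2,1)$-regular measures, the worst-case size of the best Gauss-LP quadrature is determined up to a factor $O(\log d\,\log\log d)$, in all degrees at once. Both theorems are proved in the appendix.

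## 3 Quadrature Via Nonlinear Programming

We describe the proof informally. We first find the quadrature and then choose an $r$ that singles it out. The quadrature comes from a nonlinear program in which the weights are capped and a concave term pushes each weight toward $0$ or the cap. Few nodes can have full weight, so the task is to count those of intermediate weight.

If there were many, we could change their weights at random and restore the moments by rotating each node slightly. This would lower the concave term. Restoring the moments requires a Gram matrix of angular derivatives to be well conditioned, so the objective also contains a convex penalty on its eigenvalues.

The main step is to choose the rotations so that almost all nodes move with exactly the same isotropic covariance. Their mean second-order effect is then the heat flow. The heat flow lowers the eigenvalue penalty enough to pay for the random fluctuations.

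We do not control every eigenvalue. A fraction of about $d^{-20}$ may be small, and the few nodes affected may move anisotropically. The resulting error is small because the Lagrange multiplier is a nonnegative function in $\mathcal H$. This is why the logarithms in Theorem 1 involve $d$ and not $n$. A bound of order $n(\log n)/d$ would give no saving once $t\ge d$.

Several ingredients are borrowed. Random motion inside the kernel of the constraints comes from discrepancy theory [2, 12], and eigenvalue potentials from sparsification [3]. The change of density is Lewis's [11]. The adjustment of covariances is a block version of the coherence argument for ellipsoid fitting of Saunderson, Chandrasekaran, Parrilo and Willsky [15].

## 4 Examples

### 4.1 Rotation-Invariant Measures

If $q=\sigma$, we may take $K=D=1$. This gives

$$N\le C\,n\,\frac{\log d\,\log\log d}{d}\tag{3}$$

with an absolute constant, in particular for Lebesgue measure on the ball and surface measure on the sphere. The Gaussian measure also has a positive quadrature satisfying (3), with $n=\binom{t+d}{d}$. To see this, first replace the distribution of $|x|^2$ by a Gauss quadrature of sufficiently high order.

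### 4.2 Smooth Densities on the Ball

Let $\Omega$ be the unit ball. Suppose that $\rho$ is $C^2$, that $1/K\le\rho\le K$, and that its gradient and Hessian have norm at most $1$. Then $\Delta_S\rho\le2(d-1)$. For $t\ge d$ we can take $D=1$, so (3) holds with $C=C_K$. For $t<d$ we can take $D=2d/t$, which gives $N\le C_Kn(\log d)^2/\sqrt{dt}$.

### 4.3 Measurable Densities

Suppose only that $1/K\le\rho\le K$. The value $\Delta_Sh(x)$ is $d-1$ times the mean second angular derivative along great circles through $x$. Bernstein's inequality in $L^1$ on each circle gives $\sigma(|\Delta_Sh|)\le4t^2(d-1)\sigma(|h|)$. Hence (2) holds with $D=4Kdt$, and for $t\le d$ we obtain $N\le C_Kn\sqrt{t/d}\,(\log d)^2$.

## 5 Conclusion and Extensions

For regular measures with bounded $K$ and $D$, a suitable sensitivity function brings the LP within logarithmic factors of the parameter count in every degree. Our $r$ depends on $q$ and is found through a nonconvex problem. We make no claim about a prescribed choice such as $r=\sum_ix_i^{t+1}$. The constants are very large, and for fixed $t$ and $q=\sigma$ the constructions in [8, 9] are asymptotically better.

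We do not know whether the logarithms can be removed, or whether condition (2) is needed when $K$ is bounded.

## Appendix 1: Notation

The letter $C$ denotes positive constants depending only on $K$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Measures act entrywise on vectors and matrices of functions. A function has *angular degree* $k$ if it is a spherical harmonic of degree $k$ on every sphere.

Let $X_1,\dots,X_J$, where $J=d(d-1)/2$, be the vector fields $(x_i\partial_j-x_j\partial_i)/\sqrt{\lambda_t}$. For $u\in\mathbf R^J$, the field $u\cdot X$ generates rotations that we denote by $e^{\tau u}$. Put $L=\sum_aX_a^2=\Delta_S/\lambda_t$. On angular degree $k$, the operator $-L$ has eigenvalue

$$\lambda_k/\lambda_t\ge\min(1,k/t)^2.\tag{4}$$

For $s\ge0$, the heat operator $e^{sL}$ is an average of the maps $f\mapsto f\circ R$ over rotations $R$, and it commutes with each $X_a$.

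## Appendix 2: Miscellaneous Theorems

**Theorem 3** *If $W\subset C(\Omega)$ is a finite-dimensional space containing the constants, then $q$ agrees on $W$ with a nonnegative measure on $\Omega$ having at most $\dim W$ atoms* [16], [14, Theorem 2].

**Theorem 4** (M. Riesz) *For each $p\ge1$ there are finitely many reals $c_j,\tau_j$ with $\sum_j|c_j|=p$ such that $g'(0)=\sum_jc_jg(\tau_j)$ for all trigonometric polynomials $g$ of degree at most $p$* [17, Chapter X, §3].

Since $\lambda_t\ge t^2$, each $X_a$ therefore acts on $\mathcal H$ as a linear combination of rotations whose coefficients have absolute sum at most $2$.

**Theorem 5** *Let $\phi$ be convex and $C^2$. Then $Z\mapsto\operatorname{tr}\phi(Z)$ is convex and $C^2$ on symmetric matrices, with gradient $\phi'(Z)$. At $Z=\operatorname{diag}(z_i)$, its second derivative in direction $H$ is*

$$\sum_{i,j}H_{ij}^2\,\frac{\phi'(z_i)-\phi'(z_j)}{z_i-z_j},$$

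*where the quotient means $\phi''(z_i)$ if $z_i=z_j$. Moreover, $\operatorname{tr}(\phi'(Z)OZO^T)\le\operatorname{tr}(\phi'(Z)Z)$ for every orthogonal $O$* [5, 10].

**Theorem 6** (reverse Poincaré inequality) *For $f\in\mathcal H$ and $s>0$,*

$$\sum_a(X_ae^{sL}f)^2\le\frac1{2s}\,e^{sL}(f^2).$$

This is [1, Theorem 4.7.2], applied on each sphere with curvature lower bound $0$.

## Appendix 3: Proof of Main Results

### Appendix 3.1: Proof of Theorem 1

Put $b=\sqrt D$ and $\ell=(\log d)\log(D\log d)$. We construct a positive quadrature with $O_K(nb\ell/d)$ nodes and then construct $r$. Two lemmas are proved afterward.

Let $\varepsilon>0$ be sufficiently small in terms of $K$. The constants $C$ will not depend on $\varepsilon$. If $b\ell>\varepsilon d$, Theorem 3 already gives at most $nb\ell/(\varepsilon d)$ nodes, and we go directly to the construction of $r$. We therefore assume

$$b\ell\le\varepsilon d.\tag{5}$$

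In particular, $d$ is large and $\ell\ge\log d$.

**Normalization.** Scale $\sigma$ and $q$ so that $\sigma(1)=1$. Let $n_k$ be the dimension of the part of $P_{2t}$ of angular degree at most $k$.

**Lemma 1** *We have $n_0\le4n/d$, and $n_k\le Cnd^{-20}$ for $1\le k\le t/42$. There is a continuous radial function $\omega\ge1$ with $\sigma(\omega)\le C$ and the following property. The part of $P_t/\omega$ of positive angular degree has a basis, written as a vector $\Psi$, such that $A=\sum_a(X_a\Psi)(X_a\Psi)^T$ satisfies*

$$\sigma(\omega A)=I,\qquad \operatorname{tr}A+|\Psi|^2\le n\quad\text{on }\Omega.$$

This is proved in Appendix 3.2. Replace $\sigma$ and $q$ by $\omega\sigma$ and $\omega q$. Regularity is preserved because $\omega$ is radial. It now suffices to integrate $P_t/\omega$ exactly, since dividing the weights by $\omega(x_i)$ then solves the original problem. In the new notation,

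$$q(1)\le C,\qquad \sigma(A)=I,\qquad q(Lh)\le(D/d)\,\sigma(h)\quad(0\le h\in\mathcal H).\tag{6}$$

The entries of $\Psi$ are orthonormal for a rotation-invariant inner product. Hence $\Psi(Rx)=\pi(R)\Psi(x)$ with $\pi(R)$ orthogonal, and $A(Rx)=\pi(R)A(x)\pi(R)^T$. Write $X_a\Psi=M_a\Psi$. The matrices $M_a$ are skew-symmetric, and $\sum_aM_aM_a^T\preceq I$ because the angular degrees are at most $t$. Differentiating gives

$$LA=\mathcal LA,\qquad\text{where}\quad\mathcal LZ=\sum_a[M_a,[M_a,Z]].$$

Expanding the commutators shows that $\|\mathcal LZ\|\le4\|Z\|$. Since $\mathcal L$ is self-adjoint for the Frobenius inner product, also $\|\mathcal LZ\|_F\le4\|Z\|_F$.

For $x\ne0$, the quadratic form $|(u\cdot X)\Psi(x)|^2$ depends only on the velocity of $x$ under $e^{\tau u}$. It is invariant under rotations fixing $x$, so it is a multiple of the squared speed. Thus $A(x)$ is zero or has exactly $d-1$ nonzero eigenvalues, all equal. At the origin $A$ vanishes. Therefore

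$$\|A(x)\|\le2n/d.\tag{7}$$

Put $A_s=e^{sL}A=e^{s\mathcal L}A$. Then $A_s\succeq0$, $\operatorname{tr}A_s\le n$ and $q(A_s)\preceq KI$. By (7), and by Theorem 6 applied to the entries of $Az$ for each vector $z$,

$$A_s^2\preceq\frac{2n}dA_s,\qquad\sum_a(X_aA_s)^2\preceq\frac n{ds}A_s.\tag{8}$$

The entries of $A$ lie in $P_{2t}/\omega^2$. Let $W\subset\mathcal H$ be the rotation-invariant space spanned by the constants, by $P_t/\omega$, and by the part of $P_{2t}/\omega^2$ of angular degree at most $t/42$. By Lemma 1 and $n\ge d$,

$$W=\operatorname{span}\Psi+W_0+W_1,\qquad\dim W_0\le9n/d,\qquad\dim W_1\le Cnd^{-20},\tag{9}$$

where $W_0$ consists of radial functions. Let $\Theta$ be an $L^2(\sigma)$-orthonormal basis of $W$, written as a vector.

**The nonlinear program.** Put $z_0=e^{-8}/(4K)$, and define $\theta>0$ by $\cosh(\theta z_0)=d^{50}$. Then $2\le\theta\le C\log d$. Let $\phi$ be the even $C^2$ function with

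$$\phi(0)=d^{-50},\qquad\phi''(z)=\theta^2\min(1,d^{-50}\cosh\theta z).$$

For $|z|\le z_0$ we have $\phi''=\theta^2\phi$. For $|z|\ge z_0$ we have $\phi(z)\ge1+(|z|-z_0)^2\ge z^2/2$. Consequently, for all $z$,

$$\phi''(z)(K+|z|)\le C\theta^2\phi(z),\qquad\phi(z)\le d^{-50}+\theta^2z^2.\tag{10}$$

Set

$$c=42^{-2},\qquad T=\frac{25\log d}{c},\qquad\alpha=\frac{\log d}{\log T},\qquad\chi(s)=s^\alpha e^{cs}.$$

Then $\chi(T)=d^{26}$ and $\int_1^T\chi\le Cd^{26}$. For a measure $\mu$, define

$$Z_s=(\mu-q)(A_s),\qquad\Phi(s)=\operatorname{tr}\phi(Z_s),\qquad U(\mu)=\int_1^T\chi(s)\Phi(s)\,ds,$$

and $F=(\mu-q)(\Theta)$. For $s'\ge s$, the matrix $Z_{s'}$ is an average of orthogonal conjugates of $Z_s$. So $\Phi$ is nonincreasing.

Finally, put

$$\nu=\frac{\varepsilon d}{nb\ell},\qquad N_0=\lceil1/\nu\rceil,\qquad w_0=\nu d^{-50},\qquad\kappa=nd^{-20},$$

$$\psi(w)=\int_0^w\log(1+v/w_0)\,dv,\qquad m=\kappa\psi'(\nu).$$

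Note that $\nu\le d/n\le1$, $N_0\nu\le2$ and $\kappa\le m\le C\kappa\log d$.

For $\beta>0$, consider the problem

$$\begin{array}{ll}\text{minimize}&U(\mu)-\kappa\sum_i\psi(w_i)+\beta|F|^2\\ \text{subject to}&x_i\in\Omega,\quad0\le w_i\le\nu,\quad i=1,\dots,M,\end{array}\tag{11}$$

where $\mu=\sum_iw_i\delta_{x_i}$. Nodes are allowed to coincide. Let $W'$ be the span of $W$ and the entries of $A$. Fix $M>\dim W'+(q(1)+1)/\nu$ so large that some feasible point has $F=0$. This is possible by Theorem 3, after splitting large weights.

Choose a minimizer of (11), which exists by compactness. The first two terms of the objective are bounded on the feasible set, so $F\to0$ as $\beta\to\infty$. Below, $o(1)$ refers to this limit with all other parameters fixed. We take $\beta$ large enough that $\mu(1)\le q(1)+1$.

Call a node *full* if $w_i=\nu$ and *light* if $0<w_i<\nu$. At most $(q(1)+1)/\nu$ nodes are full. Our goal is to show that fewer than $N_0$ are light.

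**First-order conditions.** At most $\dim W'$ nodes are light. Otherwise some nonzero change of the light weights would preserve $\mu$ on $W'$, and the objective would be strictly concave in that direction. By the choice of $M$, some weight is therefore zero.

The derivative of $U+\beta|F|^2$ with respect to $\mu$ is the function $h=h_1+h_2\in\mathcal H$, where

$$h_1(x)=\int_1^T\chi(s)\operatorname{tr}\big(\phi'(Z_s)A_s(x)\big)\,ds,\qquad h_2(x)=2\beta F\cdot\Theta(x).$$

A node of weight zero can be moved anywhere and its weight increased, and $\psi'(0)=0$. A node of positive weight can be rotated, or its weight decreased. Optimality thus gives

$$h\ge0\text{ on }\Omega,\qquad h(x_i)\le m\ \text{ and }\ X_ah(x_i)=0\quad\text{if }w_i>0.\tag{12}$$

From here on we discard the nodes of weight zero.

By convexity, $(\mu-q)(h_1)\ge U(\mu)-U(q)\ge0$. Also $(\mu-q)(h_2)=2\beta|F|^2\ge0$ and $q(h)\ge0$. These three quantities sum to $\mu(h)\le Cm$. Since $U(q)\le Cnd^{-24}$, we obtain

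$$\sigma(h)\le Cm,\qquad\Phi(2)\le U(\mu)\le Cm.\tag{13}$$

For any rotation $R$ we have $(\mu-q)(h_j\circ R)\le(\mu-q)(h_j)$. For $j=1$ this is the last assertion of Theorem 5, and for $j=2$ it is the Cauchy–Schwarz inequality. Together with $q(h\circ R)\le K\sigma(h)$, this gives $\mu(h\circ R)\le Cm$. Since $h\ge0$, Theorem 4 yields

$$\mu(|X_{a_1}\cdots X_{a_p}h|)\le2^pCm\tag{14}$$

for all $p$ and all indices.

Split $Z_2=Z'+Z''$ spectrally, with $Z'$ containing the eigenvalues in $[-z_0,z_0]$. Then $\|Z''\|_F^2\le2\Phi(2)\le Cm$. In particular, $\|Z_2\|_F^2\le Cn$. The matrix $G=\mu(A)$ satisfies

$$G=q(A)+e^{-2\mathcal L}Z_2\succeq\frac3{4K}I+e^{-2\mathcal L}Z'',$$

because $q(A)\succeq I/K$ and $\|e^{-2\mathcal L}Z'\|\le e^8z_0$. The last matrix has squared Frobenius norm at most $Cm$. Hence

$$G\text{ has at most }Cm\text{ eigenvalues below }1/(2K).\tag{15}$$

**The effect of the heat flow.** We claim that

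$$\mu(Lh)\le\frac{CDm}d-\int_1^T\chi'(s)\Phi(s)\,ds+o(1).\tag{16}$$

By (6) and (13), $q(Lh)\le CDm/d$. Since $L$ is negative semidefinite on $W$, $(\mu-q)(Lh_2)\le0$. Since $LA_s=\partial_sA_s$,

$$(\mu-q)(Lh_1)=\int_1^T\chi\Phi'\le\chi(T)\Phi(T)-\int_1^T\chi'\Phi.$$

To bound the endpoint term, decompose $A$ by angular degree. The corresponding components of $Z_s$ lie in distinct eigenspaces of $\mathcal L$, with eigenvalues $-\lambda_k/\lambda_t$, so they are orthogonal. Those with $k\le t/42$ are $o(1)$, by the definition of $W$. The others decay at rate at least $c$, by (4). Thus

$$\|Z_T\|_F^2\le e^{-2c(T-2)}\|Z_2\|_F^2+o(1)\le Cnd^{-50}+o(1).$$

Now (10) gives $\chi(T)\Phi(T)\le C\theta^2nd^{-24}+o(1)\le Cm/d+o(1)$, which proves (16).

**Second-order conditions.** Suppose, for a contradiction, that there is a set $\Lambda$ of $N_0$ light nodes.

**Lemma 2** *There are centered, jointly Gaussian $\dot w_i\in\mathbf R$ and $u_i\in\mathbf R^J$, with $\dot w_i=0$ for $i\notin\Lambda$, such that:*

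(a) *The functional $\dot\mu(f)=\sum_i\dot w_if(x_i)+\sum_iw_i(u_i\cdot X)f(x_i)$ vanishes on $W$.*

(b) *For $i\in\Lambda$, $\dot w_i=\sqrt{b(w_i+w_0)/n}\;y_i$, where $\operatorname{Cov}y\preceq I$ and $\mathbf E|y|^2\ge N_0/4$.*

(c) *The vector $(\sqrt{w_i}\,u_i)_i$ has covariance at most $Cb\nu I$.*

(d) *$\operatorname{Cov}u_i\preceq I$ for every $i$, with equality outside a set of at most $Cm$ exceptional nodes.*

This is proved in Appendix 3.3. For each realization, the weights $w_i+\tau\dot w_i$ and nodes $e^{\tau u_i}x_i$ are feasible for small $|\tau|$. The second derivative of the objective at $\tau=0$ is therefore nonnegative.

In this derivative, the terms $2\dot w_i(u_i\cdot X)h(x_i)$ vanish by (12), and $2\beta|\dot\mu(\Theta)|^2$ vanishes by (a). The concave term contributes $-\kappa b|y|^2/n$, since $\psi''(w)=1/(w+w_0)$. Because $\phi''$ is nondecreasing in $|z|$, the quotient in Theorem 5 is at most $\phi''(z_i)+\phi''(z_j)$. Writing $\dot Z_s=\dot\mu(A_s)$ and taking expectations, we get

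$$\frac{\kappa bN_0}{4n}\le\mathbf E\sum_iw_i(u_i\cdot X)^2h(x_i)+2\int_1^T\chi(s)\operatorname{tr}\big(\phi''(Z_s)\,\mathbf E\dot Z_s^2\big)\,ds.\tag{17}$$

We first bound the integral. If a centered random vector $v$ has covariance at most $\gamma I$ and the $B_j$ are symmetric, then $\mathbf E(\sum_jv_jB_j)^2\preceq\gamma\sum_jB_j^2$. Apply this to both sums in $\dot\mu(A_s)$, using $(B+B')^2\preceq2B^2+2B'^2$. By (b), (c), (8) and $b\nu n/d=\varepsilon/\ell$,

$$\mathbf E\dot Z_s^2\preceq C\Big(\frac bd+\frac\varepsilon{\ell s}\Big)\mu(A_s)+\frac{Cb}d\,w_0\sum_{i\in\Lambda}A_s(x_i).$$

The last matrix has trace at most $Cw_0N_0n\le Cnd^{-50}$. Since $\phi''\le\theta^2$, its contribution to (17) is at most $C\theta^2nd^{-24}\le Cm/d$.

For the first matrix, $\mu(A_s)\preceq KI+Z_s$, so (10) gives $\operatorname{tr}(\phi''(Z_s)\mu(A_s))\le C\theta^2\Phi(s)$. For small $\varepsilon$,

$$C\theta^2\Big(\frac bd+\frac\varepsilon{\ell s}\Big)\le c+\frac\alpha s=\frac{\chi'(s)}{\chi(s)}.$$

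Indeed, $\theta^2/\ell\le C\log d/\log\log d\le C\alpha$. If $D\le d$, then $\theta^2b/d\le\theta^2/\sqrt d$, which is small. If $D>d$, then $\theta^2\le C\ell$, and (5) gives $\theta^2b/d\le C\varepsilon$. Hence the integral term in (17) is at most

$$\int_1^T\chi'\Phi+Cm/d.\tag{18}$$

We turn to the other term of (17). Let $\eta_i\ge0$ be the least number such that $(u\cdot X)^2h(x_i)\ge-\eta_i$ for all unit vectors $u$. By (d),

$$\mathbf E\sum_iw_i(u_i\cdot X)^2h(x_i)\le\mu(Lh)+J\sum_{i\text{ exceptional}}w_i\eta_i.$$

Let $H_p=\sum_{a_1,\dots,a_p}|X_{a_1}\cdots X_{a_p}h|$. By (14) and $2J\le d^2$, we have $\mu(H_p)\le Cd^{2p}m$. The function $\tau\mapsto h(e^{\tau u}x_i)+h(e^{-\tau u}x_i)$ is entire, and it is nonnegative for real $\tau$. Its Taylor series and (12) give, for every $\tau>0$,

$$\eta_i\le\frac{2m}{\tau^2}+\sum_{j\ge2}\tau^{2j-2}H_{2j}(x_i).$$

Take $\tau=d^{-6}$. The exceptional nodes have total weight at most $Cm\nu\le Cd^{-18}$. Therefore

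$$J\sum_{i\text{ exceptional}}w_i\eta_i\le Cd^2m\Big(d^{-6}+\sum_{j\ge2}d^{12-8j}\Big)\le Cm/d.\tag{19}$$

Insert (16), (18) and (19) into (17). The integrals of $\chi'\Phi$ cancel, and we are left with

$$\frac{\kappa D\ell}{4\varepsilon d}\le\frac{\kappa bN_0}{4n}\le\frac{C\kappa D\log d}d+o(1).$$

Since $\ell\ge\log d$, this is false for small $\varepsilon$ and all large $\beta$. So fewer than $N_0$ nodes are light, and at most $C/\nu$ weights are positive.

Let $\beta\to\infty$ along a subsequence on which the minimizers converge. The limit has $F=0$ and at most $C/\nu=Cnb\ell/(\varepsilon d)$ positive weights. Undoing the normalization gives the required quadrature.

**The sensitivity function.** By Carathéodory's theorem for cones, we may pass to a subset of the nodes, with new positive weights, whose evaluation functionals on $P_t$ are linearly independent. Choose $f_i\in P_t$ with $f_i(x_j)=\delta_{ij}$, and put

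$$r(x)=\Big(1-\sum_if_i(x)\Big)^2+\sum_if_i(x)^2|x-x_i|^2.$$

This polynomial has degree at most $2t+2$, is nonnegative, and vanishes at the nodes. If $r(x)=0$, then some $f_i(x)\ne0$, which forces $x=x_i$.

The LP (1) thus has value $0$, and every solution is supported on the nodes. Its weights must be $q(f_i)$, so the solution is unique. Since $q(r)>0$, we also have $r\notin P_t$, as is required of a sensitivity function in [14]. □

### Appendix 3.2: Change of Density

*Proof of Lemma 1* Let $s_\Omega\in\{1,2,\dots,\infty\}$ be the number of spheres of positive radius, centered at $0$, contained in $\Omega$. Let $g_k$ be the dimension of the space of spherical harmonics of degree $k$. For $1\le k\le t$, the part of $P_t$ of angular degree $k$ has dimension $e_kg_k$, where

$$e_k=\min\big(s_\Omega,\lfloor(t-k)/2\rfloor+1\big).$$

It is spanned by the products of these harmonics with the entries of $p_k(x)=(|x|^{k+2j})_{0\le j<e_k}$, which are linearly independent on $\Omega$.

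Put $\bar t=\lceil t/2\rceil$ and

$$\bar g_k=\sum_{j=0}^kg_j=\binom{k+d-1}{d-1}+\binom{k+d-2}{d-1}.$$

Every angular degree up to $\bar t$ has multiplicity at least $e_{\bar t}$ in $P_t$, so $n\ge e_{\bar t}\bar g_{\bar t}\ge d+1$. Every angular degree has multiplicity at most $\min(s_\Omega+1,t+1)\le4e_{\bar t}$ in $P_{2t}$. Hence $n_k\le4n\bar g_k/\bar g_{\bar t}$, and in particular $n_0\le4n/d$.

If $k\ge1$ and $1\le\gamma\le\bar t/k$, then

$$\frac{\bar g_k}{\bar g_{\bar t}}\le2\prod_{i=1}^{d-1}\frac{k+i}{\gamma k+i}\le2\prod_{i=1}^{d-1}\frac{1+i}{\gamma+i}.$$

For $\gamma=21$, the last product equals $21!\,d!/(d+20)!\le21!\,d^{-20}$. This proves the bound for $k\le t/42$. Taking $\gamma=\bar t/k$ and keeping only three factors gives $n_k\le Cn(k/t)^3$ for $1\le k\le\bar t$.

Put $\gamma_k=g_k(1+\lambda_t/\lambda_k)$. By (4) and summation over dyadic ranges of $k$,

$$\sum_{k=1}^t\gamma_ke_k\le Cn.\tag{20}$$

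For positive definite matrices $Q_k$ of size $e_k$, define

$$\omega=\Big(1+\frac1n\sum_{k=1}^t\gamma_k\,p_k^TQ_kp_k\Big)^{1/2}.$$

Choose the $Q_k$ to minimize $2n\sigma(\omega)-\sum_k\gamma_k\log\det Q_k$. The minimum is attained, because linear independence bounds $\sigma(\omega)$ below by a positive multiple of $\max_k\|Q_k\|^{1/2}$. At the minimum,

$$\sigma(p_kp_k^T/\omega)=Q_k^{-1}.$$

Thus $\sigma(\omega)=\sigma(\omega^2/\omega)\le1+n^{-1}\sum_k\gamma_ke_k\le C$, by (20).

Let $Y_{k,1},\dots,Y_{k,g_k}$ be spherical harmonics of degree $k$ that are orthonormal for the uniform probability measure. Take as the entries of $\Psi$ the functions

$$\sqrt{\lambda_t/\lambda_k}\;\frac{(Q_k^{1/2}p_k(x))_j\,Y_{k,i}(x/|x|)}{\omega(x)},$$

extended by $0$ at the origin. Integration by parts gives $\sigma(\omega A)=I$. The addition formula gives $\sum_iY_{k,i}^2=g_k$. Applying $L$ to it gives $\sum_{a,i}(X_aY_{k,i})^2=g_k\lambda_k/\lambda_t$. Therefore

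$$\operatorname{tr}A+|\Psi|^2=\omega^{-2}\sum_k\gamma_k\,p_k^TQ_kp_k\le n.\qquad\square$$

### Appendix 3.3: Existence of the Random Perturbation

*Proof of Lemma 2* Let $E_i$ be the matrix with columns $X_a\Psi(x_i)$. Then $G=\sum_iw_iE_iE_i^T$ and $\|E_i\|^2\le2n/d$. Let $G^+$ invert $G$ on the eigenspaces with eigenvalue at least $1/(2K)$ and vanish on the others. Call the functions $z\cdot\Psi$, with $z$ in the range of $G^+$, *good*. By (9) and (15), $W$ is spanned by the good functions, $W_0$, and at most $Cm$ further functions.

For a vector $v$, define displacements $(Sv)_i=-E_i^TG^+v$. They satisfy

$$\sum_iw_iE_i(Sv)_i=-GG^+v,\qquad\sum_iw_i|(Sv)_i|^2\le2K|v|^2,\qquad|(Sv)_i|^2\le\frac{Cn}d|v|^2.\tag{21}$$

The first identity says that $Sv$ cancels a moment error $v$ on all good functions. We construct two independent perturbations, each satisfying (a), and add them.

*Changing the weights.* For $y\in\mathbf R^\Lambda$, define $\dot w$ as in (b), and put

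$$v(y)=\sum_{i\in\Lambda}\dot w_i\Psi(x_i),\qquad u^0=Sv(y).$$

The quadratic form $|v(y)|^2$ has trace at most $2b\nu N_0$. Hence $|v(y)|^2\le4b\nu|y|^2$ on a subspace of dimension at least $N_0/2$.

The perturbation $(\dot w,u^0)$ annihilates the good functions. Annihilating all of $W$ imposes at most $9n/d+Cm$ further linear conditions on $y$. This is at most $N_0/4$, since $N_0\ge n/(\varepsilon d)$. Take $y$ to be a standard Gaussian vector on the remaining subspace, whose dimension is at least $N_0/4$.

Properties (a) and (b) now hold. By (21), $(\sqrt{w_i}\,u_i^0)_i$ has covariance at most $Cb\nu I$, and

$$\|\operatorname{Cov}u_i^0\|\le Cb\nu n/d=C\varepsilon/\ell\le1/7.\tag{22}$$

*Making the motion isotropic.* For $\xi=(\xi_i)_i$ with $\xi_i\in\mathbf R^J$, put

$$\mathcal K\xi=S\Big(\sum_jw_jE_j\xi_j\Big),\qquad u^1=\xi+\mathcal K\xi.$$

Since $\sum_jw_j^2E_jE_j^T\preceq\nu G$, the $i$th block row of $\mathcal K$ satisfies

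$$\|\mathcal K_i\|^2\le\nu\|E_i^TG^+E_i\|\le4K\nu n/d\le80^{-2}.$$

The perturbation $(0,u^1)$ annihilates the good functions and all radial functions. It therefore annihilates $W$ whenever $\Pi\xi=0$, for a certain orthogonal projector $\Pi$ of rank at most $Cm$. Here orthogonality refers to the unweighted Euclidean inner product.

Call node $i$ *exceptional* if the diagonal block $\Pi_{ii}$ has norm greater than $1/400$, and *ordinary* otherwise. Taking the trace of $\Pi$ shows that at most $Cm$ nodes are exceptional.

Let $\zeta$ be a centered Gaussian vector with independent blocks, independent of $y$. Its blocks are zero at exceptional nodes and have covariances $V_i$, to be chosen, at ordinary nodes. Take $\xi=(I-\Pi)\zeta$. Writing $\Pi_i$ for the $i$th block row of $\Pi$, we have

$$u_i^1=\zeta_i+\big(-\Pi_i+\mathcal K_i(I-\Pi)\big)\zeta.$$

At an ordinary node, $\|\Pi_i\|=\|\Pi_{ii}\|^{1/2}\le1/20$, so the operator in parentheses has norm at most $1/16$. Consequently

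$$\operatorname{Cov}u_i^1=V_i+\mathcal R_i(V).$$

Here $\mathcal R$ is a linear map on tuples of symmetric matrices, and its norm with respect to $\max_i\|V_i\|$ is at most $2/16+1/256<1/7$. A Neumann series therefore solves

$$V_i+\mathcal R_i(V)=I-\operatorname{Cov}u_i^0\qquad(i\text{ ordinary}),$$

with $\max_i\|V_i\|\le7/6$. By (22), $\|V_i-I\|\le1/7+1/6<1$, so the $V_i$ are valid covariance matrices. With $u=u^0+u^1$, every ordinary node has $\operatorname{Cov}u_i=I$.

At an exceptional node, $\zeta_i=0$. The row $\Pi_i$ with its diagonal block deleted has squared norm $\|\Pi_{ii}-\Pi_{ii}^2\|\le1/4$. Hence

$$\|\operatorname{Cov}u_i\|\le\frac17+\frac76\Big(\frac12+\frac1{80}\Big)^2<1.$$

This proves (d).

Finally, the matrix with blocks $\sqrt{w_iw_j}\,E_i^TG^+E_j$ is an orthogonal projector, because $G^+GG^+=G^+$. Its complementary projector maps $(\sqrt{w_i}\,\xi_i)_i$ to $(\sqrt{w_i}\,u_i^1)_i$. The latter vector thus has covariance at most $(7/6)\nu I$. Adding the bound for $u^0$ proves (c). □

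### Appendix 3.4: Proof of Theorem 2

For all sufficiently small $p\in P_t$, we have $1/2\le1+p\le2$ and $\Delta_Sp\le\lambda_t/d$ on $\Omega$. So $(1+p)\sigma$ is $(2,1)$-regular.

Fix polynomials on $\mathbf R^d$ whose restrictions form a basis of $P_t$. Since $\mathbf{supp}\,\sigma=\Omega$, the map from $p$ to the moments of $(1+p)\sigma$ is an affine bijection onto $\mathbf R^n$. The moments of an $N$-node quadrature are a polynomial function of $(d+1)N$ real parameters. When $(d+1)N<n$, the image of this function has Lebesgue measure zero in $\mathbf R^n$. Almost every $p$ therefore requires $(d+1)N\ge n$. □
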